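\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\T{T^\epsilon_k}
\def\U{U^\epsilon}
\def\W{W^\epsilon}
\def\Op{\mathcal{L}}
\def\ulo{\underline{u}}
\def\uhi{\overline{u}}
\def\bpi{\boldsymbol{\pi}}
\newcommand{\step}[1]{\emph{\underline{Step #1}}}

\begin{document}
\sloppy

\title{High probability sets, hidden Markov sources and Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that only the words in a high probability set are encoded, and that the cost of a brute force attack is assessed as though they were equally likely. For i.i.d.\ sources and typical sets of fixed width, the exponential growth rates of the true and the assessed Guesswork are known. We treat every stationary hidden Markov source with a finite alphabet and a finite irreducible hidden chain, other than those already uniform on their support up to a constant factor. For words of length $k$ conditioned on the typical set, we determine each Guesswork moment of order greater than $-1$ to within constant factors, uniformly over widths down to order $1/k$. We then show that no other set repairs the uniform approximation. Among all sets of probability at least $1-\delta$, the least factor by which it overstates the expected Guesswork is of order $\delta^{-1}\sqrt{k/\log(1/\delta)}$, for $e^{-k\theta}\le\delta\le1/2$ and any $\theta$ below an explicit critical exponent. Under a non-lattice condition we also identify the leading constant.
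\end{abstract}

\section{Introduction}

Consider a designer who assigns code words only to a set of source words carrying almost all of the probability, and who wants to know how long an exhaustive search for the chosen word will take. The Asymptotic Equipartition Property (AEP) suggests taking the typical set and treating its elements as equally likely. Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} showed that this can overstate the attacker's work by a factor exponential in the word length. Their result concerns i.i.d.\ letters and a typical set of fixed width, and it identifies exponential growth rates.

The designer might reply that real sources have memory, that the width can shrink as words grow, or that a better set can be chosen. Growth rates cannot settle the last two points, because the exponent of the error vanishes with the width. Here we answer all three for stationary hidden Markov sources with a finite irreducible hidden chain. Unless such a source is uniform on its support up to a constant factor, the uniform approximation on \emph{every} set of probability at least $1/2$ overstates the expected Guesswork of words of length $k$ by at least a constant times $\sqrt k$. We find the exact order of the least possible error as a function of the probability that is discarded, down to exponentially small values. We also find the exact order of the Guesswork moments on the typical set. The growth rates in \cite{CDCM} follow as a special case.

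\section{The typical set and Guesswork}

Let $\A$ be an alphabet of $m$ letters and let $W_k$ be the first $k$ letters of a stationary source with specific Shannon entropy $H$. Logarithms are natural. For a word $w$ of length $|w|$, write $P(w):=P(W_{|w|}=w)$ and $\imath(w):=-\log P(w)$. The typical set of width $\epsilon$ is
\begin{align*}
\T:=\{w\in\A^k:|\imath(w)-kH|\le k\epsilon\}.
\end{align*}
If $A\subset\A^k$ has $P(A)>0$, let $W_k^A$ be $W_k$ conditioned to lie in $A$, and let $U_k^A$ be uniform on $A$. When $A=\T$ we write $\W_k$ and $\U_k$.

The Guesswork $G(X)$ of a random word $X$ is its position in a list of its possible values, ordered by decreasing probability \cite{Massey}. For $\alpha>0$ we measure the error of the uniform approximation on $A$, and the least error available to a code that may fail with probability $\delta$, by
\begin{align*}
\rho_\alpha(A):=\frac{E(G(U_k^A)^\alpha)}{E(G(W_k^A)^\alpha)},\qquad
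\rho^*_\alpha(k,\delta):=\min\{\rho_\alpha(A):A\subset\A^k,\ P(A)\ge1-\delta\}.
\end{align*}

Arikan \cite{Arikan} related the growth of Guesswork moments to R\'enyi entropy for i.i.d.\ letters, and the relation was extended to sources with memory in \cite{Malone,Pfister,Hanawal}. For a sequence of random words $\{X_k\}$ with specific R\'enyi entropy $R_X$, let $\Lambda_X(\alpha):=\lim_k k^{-1}\log E(G(X_k)^\alpha)$, and consider two conditions.
\begin{itemize}
\item \emph{Assumption 1:} on $\alpha>-1$, $\Lambda_X(\alpha)$ exists, equals $\alpha R_X(1/(1+\alpha))$ and is continuously differentiable.
\item \emph{Assumption 2:} $g_X:=\lim_k k^{-1}\log P(G(X_k)=1)$ exists and is finite.
\end{itemize}
Under these, Theorem 3 of \cite{CD} shows that $\Lambda_X=g_X$ on $\alpha\le-1$ and that $\{k^{-1}\log G(X_k)\}$ satisfies a Large Deviation Principle (LDP) whose rate function is the Legendre--Fenchel transform of $\Lambda_X$. The main result of \cite{CDCM}, which is the work closest to ours, verifies both assumptions for $\{\W_k\}$ and $\{\U_k\}$ and computes $\Lambda$ and $g$, for i.i.d.\ letters and fixed $\epsilon$.

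Since then, the Guesswork rate function of a memoryless source has been described through tilted distributions \cite{Beirami}, and tail exponents with side information have been obtained by the method of types \cite{Girish}. Guessing with a permitted error probability is studied in \cite{Kuzuoka,Sakai}. In particular, Sakai and Tan \cite{Sakai} expand the smooth R\'enyi entropy of an i.i.d.\ source to within $O(1)$ at a fixed error probability, and apply the expansion to guessing. The size of the smallest set of a given fixed probability is known to similar accuracy for i.i.d.\ sources, with related results for Markov chains \cite{Strassen,KV}. To our knowledge, neither the exact order of the Guesswork of $\W_k$ nor that of $\rho^*_\alpha$ has been given before.

Our proofs count words with the change of measure of Bahadur and Rao \cite{BR}. In place of types they use transfer operators for products of matrices, as developed by Guivarc'h and Le Page \cite{GL} and extended to non-invertible matrices in \cite{BHP,Haut}. Hautec{\oe}ur \cite{Haut} proves quasi-compactness of these operators, and analyticity of the pressure, when the matrices have no common invariant subspace and their normalized products approach a matrix of rank one. A hidden Markov source need not have either property, so we first replace its matrices by ones that do. The spectral argument then follows the lines of those papers.

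\section{Statement of main results}

Throughout, the source is hidden Markov:
\begin{align*}
P(w)=\bpi M_w\mathbf 1,\qquad M_w:=M_{w_1}\cdots M_{w_k},
\end{align*}
where the $M_a$, $a\in\A$, are non-negative $d\times d$ matrices, $\sum_aM_a$ is stochastic and irreducible, and $\bpi$ is its stationary row vector. Zero entries and periodicity are allowed. The case $d=1$ is that of i.i.d.\ letters.

We write $f\lesssim g$ if $f\le Cg$ for all large $k$, and $f\asymp g$ if also $g\lesssim f$. The constant, and how large $k$ must be, depend only on the source and on quantities declared fixed. We write $f\sim g$ if $f/g\to1$. All proofs are in the Appendix.

Call the source \emph{flat} if $P(w)/P(w')$ is bounded over all pairs of words of equal length and positive probability. For a flat source $\rho_\alpha$ is bounded over all subsets of the support, so the uniform approximation is correct up to a constant. To treat all other sources, define for $\beta\ge0$ and $x\in\R$
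\begin{align*}
Z_k(\beta):=\sum_{w\in\A^k:\,P(w)>0}P(w)^\beta,\qquad
\psi(\beta):=\lim_{k\to\infty}\frac1k\log Z_k(\beta),\qquad
N_k(x):=|\{w\in\A^k:\imath(w)\le x\}|.
\end{align*}
Our tool is the following counting estimate.

\begin{lemma}\label{lem:count}
If the source is not flat, then $\psi$ is real analytic on $(0,\infty)$ and $\psi''>0$ there. Uniformly for $\beta$ in a fixed compact subset of $(0,\infty)$ and $x\in\R$,
\begin{align}\label{eq:count}
N_k(x)\lesssim k^{-1/2}e^{k\psi(\beta)+\beta x},
\end{align}
and the two sides are of the same order when $|x+k\psi'(\beta)|\le\sqrt k$.
\end{lemma}

Thus $-\psi'$ maps $(0,\infty)$ decreasingly onto an interval $(\ulo,\uhi)$, which is bounded and contains $H=-\psi'(1)$. For $u=-\psi'(\beta)$ and $\alpha>-1$, put
\begin{align*}
s(u):=\psi(\beta)+\beta u,\qquad I(u):=u-s(u),\qquad
\phi_\alpha(u):=\alpha s(u)-I(u),\qquad
u_\alpha:=-\psi'\Big(\frac1{1+\alpha}\Big).
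\end{align*}
Then $s'(u)=\beta$, $s''<0$ and $I(H)=I'(H)=0$. The function $\phi_\alpha$ is strictly concave with its maximum at $u_\alpha$, and $u_0=H$. We extend $s$ and $I$ to $\uhi$ by continuity, so that $s(\uhi)=\psi(0)$. In particular, the source is flat exactly when $H=\psi(0)$.

\begin{theorem}\label{thm:typ}
Suppose the source is not flat. Fix $\alpha>-1$ and $0<\epsilon_1<\uhi-H$, and let $u^*$ be the point of $[H-\epsilon,H+\epsilon]$ nearest to $u_\alpha$. There is a constant $L$ for which the following hold.

(i) Uniformly in $\epsilon\ge L/k$,
\begin{align*}
E(G(\W_k)^\alpha)\asymp
\frac{k^{-\alpha/2}\,e^{k\phi_\alpha(u^*)}}{1+|u^*-u_\alpha|\min(k\epsilon,\sqrt k)}.
\end{align*}

(ii) Uniformly in $L/k\le\epsilon\le\epsilon_1$,
\begin{align*}
E(G(\U_k)^\alpha)\asymp k^{-\alpha/2}e^{k\alpha s(H+\epsilon)}.
\end{align*}
For fixed $\epsilon>\uhi-H$ this moment is instead of order $e^{k\alpha\psi(0)}$.

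(iii) If also $\epsilon_1<H-\ulo$, then uniformly in $L/k\le\epsilon\le\epsilon_1$ and $1\le n\le|\T|$,
\begin{align*}
P(G(\W_k)=n)\asymp\frac{e^{-ku(n)}}{\min(1,\epsilon\sqrt k)},
\end{align*}
where $u(n)$ minimizes $|ks(u)-\log(n\sqrt k)|$ over $u\in[H-\epsilon,H+\epsilon]$.
\end{theorem}

For $\alpha>0$ and $\epsilon_1<u_\alpha-H$, dividing (ii) by (i) gives
\begin{align}\label{eq:ratio}
\rho_\alpha(\T)\asymp\min(k\epsilon,\sqrt k)\,e^{kI(H+\epsilon)},\qquad L/k\le\epsilon\le\epsilon_1.
\end{align}
In this range the error is bounded only when $k\epsilon$ is. Keeping just the exponents in Theorem \ref{thm:typ} gives the next result.

\begin{corollary}\label{cor:exp}
Suppose the source is not flat and fix any $\epsilon>0$. Then $\{\W_k\}$ and $\{\U_k\}$ satisfy Assumptions 1 and 2, and hence the LDP. For $\alpha>-1$,
\begin{align*}
\Lambda_{\W}(\alpha)&=\phi_\alpha(u^*),& g_{\W}&=-\max(H-\epsilon,\ulo),\\
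\Lambda_{\U}(\alpha)&=\alpha s(\min(H+\epsilon,\uhi)),& g_{\U}&=-s(\min(H+\epsilon,\uhi)).
\end{align*}
Moreover, $\Lambda_{\W}(\alpha)<\Lambda_{\U}(\alpha)$ for every $\alpha>0$.
\end{corollary}

For i.i.d.\ letters with law $p$, let $l_a\propto p_a^\beta$. Then $s(u)$ is the entropy of $l$ and $I(u)=D(l\|p)$, so these are the growth rates of \cite{CDCM}. One threshold differs: when $p$ has full support, the growth rate of $|\T|$ reaches $\log m$ at $H+\epsilon=\uhi=-m^{-1}\sum_a\log p_a$, rather than at $H+\epsilon=\log m$ as printed there.

We now allow the designer any set. For $\alpha>0$ define
\begin{align*}
\Delta(u):=\alpha s(u)-\phi_\alpha(\min(u,u_\alpha)),\qquad
\Gamma_k(u):=\big(1+\sqrt k\max(u_\alpha-u,0)\big)e^{k\Delta(u)}.
\end{align*}

\begin{theorem}\label{thm:all}
Suppose the source is not flat, and fix $\alpha>0$ and $0<\theta<I(\uhi)$. For $e^{-k\theta}\le\delta\le1/2$, let $\epsilon>0$ be the solution of
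\begin{align}\label{eq:eps}
\frac{e^{-kI(H+\epsilon)}}{1+\epsilon\sqrt k}=\delta.
\end{align}
Uniformly in such $\delta$, we have $\rho^*_\alpha(k,\delta)\asymp\Gamma_k(H+\epsilon)$. If $\theta<I(u_\alpha)$, this reads
\begin{align}\label{eq:law}
\rho^*_\alpha(k,\delta)\asymp\frac1\delta\sqrt{\frac{k}{\log(1/\delta)}}.
\end{align}
\end{theorem}

The right hand side of \eqref{eq:law} depends on neither the source nor $\alpha$. Taking $\delta=1/2$ shows that $\rho_\alpha(A)\gtrsim\sqrt k$ for every set with $P(A)\ge1/2$.

To obtain leading constants we exclude arithmetic structure. Call a non-empty word $w$ \emph{dominant} if $M_w$ has an algebraically simple eigenvalue $\lambda(w)>0$ that exceeds the moduli of its other eigenvalues. Call the source \emph{non-lattice} if there are no $c\in\R$ and $\eta>0$ with $\log\lambda(w)\in c|w|+\eta\mathbb Z$ for all dominant $w$. Such a source has dominant words, and it is not flat, since flatness gives $\log\lambda(w)=-H|w|$. For i.i.d.\ letters the condition says that the numbers $\log p_a$, $p_a>0$, lie in no arithmetic progression. Let $\Phi$ be the standard normal distribution function.

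\begin{theorem}\label{thm:const}
Suppose the source is non-lattice and fix $\alpha>0$.

(i) If $k\epsilon\to\infty$ and $\limsup_k\epsilon<u_\alpha-H$, then, with $\beta=s'(H+\epsilon)$,
\begin{align*}
\rho_\alpha(\T)\sim P(\T)\Big(\beta-\frac1{1+\alpha}\Big)
\sqrt{2\pi k\psi''(\beta)}\;\frac{e^{k(1-\beta)(H+\epsilon)}}{Z_k(\beta)}.
\end{align*}

(ii) For fixed $\delta\in(0,1/2]$,
\begin{align*}
\rho^*_\alpha(k,\delta)\sim\frac{\alpha}{1+\alpha}\,
\frac{(1-\delta)\sqrt{k\psi''(1)}}{\Phi'(\Phi^{-1}(\delta))}.
\end{align*}

(iii) If $\delta\to0$ and $\delta\ge e^{-k\theta}$ for a fixed $\theta<I(u_\alpha)$, then, with $\epsilon$ from \eqref{eq:eps} and $\beta=s'(H+\epsilon)$,
\begin{align*}
\rho^*_\alpha(k,\delta)\sim\frac{\beta-1/(1+\alpha)}{(1-\beta)\,\delta}.
\end{align*}
\end{theorem}

\section{Example}

Take $\alpha=1$ and the binary i.i.d.\ source with $p_0=8/10$ used in \cite{CDCM}. Here $H\approx0.500$, $u_1\approx0.685$ and $\uhi\approx0.916$. For $\epsilon=1/10$ we have $s:=s(H+\epsilon)\approx0.585$ and $I:=I(H+\epsilon)\approx0.015$, and Theorem \ref{thm:typ} gives
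\begin{align*}
E(G(\U_k))\asymp k^{-1/2}e^{ks},\qquad E(G(\W_k))\asymp k^{-1}e^{k(s-I)}.
\end{align*}
The error is larger by a factor $\sqrt k$ than the growth rates indicate. Once $\epsilon\ge u_1-H$, the conditioned source has expected Guesswork of order $k^{-1/2}(9/5)^k$, whatever the width.

Shrinking the width removes the exponent, but not the error. By \eqref{eq:ratio}, the error is $\exp(\Theta(k^{1/3}))$ at $\epsilon=k^{-1/3}$ and of order $\sqrt k$ at $\epsilon=k^{-1/2}$. By Theorem \ref{thm:all}, if a code fails with probability at most $2^{-t}$, where $1\le t\le0.07k$, then the uniform approximation overstates its security by at least $t-O(1)$ bits, however the encoded set is chosen. The range of $t$ comes from $I(u_1)\approx0.0487>0.07\log2$.

A binary i.i.d.\ source is always lattice, but the ternary source with $p=(1/2,1/3,1/6)$ is not, as $\log2/\log3$ is irrational. It has $\psi''(1)\approx0.155$, and Theorem \ref{thm:const} shows that the best set of probability at least $0.99$ has an error asymptotic to $c\sqrt k$ with $c\approx7.3$.

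For a source with memory, let $p,q\in(0,1)$ and
\begin{align*}
M_0=\begin{pmatrix}p&0\\0&q\end{pmatrix},\qquad
M_1=\begin{pmatrix}0&1-p\\1-q&0\end{pmatrix},
\end{align*}
so that each letter records whether a two-state chain has switched. No product of these matrices is positive. Each word comes from two hidden paths, so $e^{\psi(\beta)}$ is the Perron eigenvalue of the entrywise $\beta$th power of $M_0+M_1$. The words $0^k$ and $1^k$ show that the source is flat only if $p=q=1/2$. Theorems \ref{thm:typ} and \ref{thm:all} apply in every other case.

\section{Conclusion}

For a stationary hidden Markov source with a finite irreducible hidden chain, the uniform approximation on a high probability set can be accurate up to constants only if the source is flat. Otherwise it overstates the expected Guesswork by at least order $\sqrt k$ and, below a critical exponent, by at least the order of the reciprocal of the failure probability. We have not identified leading constants for lattice sources or at and beyond the critical exponent. At the single width $\epsilon=\uhi-H$ we have given only the growth rate for $\U_k$.

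\appendix

We first count words and then turn the counts into Guesswork. The letters $c$ and $C$ denote positive constants that may change from line to line. Vectors are rows, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. For functions of words, $\asymp$ holds over all words.

\subsection{Products of matrices}

As $\bpi$ is positive, $P(w)\asymp\|M_w\|$. For all words $w,w'$ there is a possibly empty word $b$, with $|b|<d$, such that
\begin{align}\label{eq:glue}
P(ww')\le CP(w)P(w'),\qquad P(wbw')\ge cP(w)P(w').
\end{align}
For the second inequality, take largest entries $M_w(i,j)$ and $M_{w'}(i',j')$, and use irreducibility to choose $b$ with $M_b(j,i')>0$. This device is from \cite{FL}. It gives, with $0^0:=0$,
\begin{align*}
cP(w)^\beta Z_l(\beta)\le\sum_{j<d}\ \sum_{|w'|=l+j}P(ww')^\beta
\le C\sum_{|w'|=l}P(ww')^\beta\le C'P(w)^\beta Z_l(\beta).
\end{align*}
Summing over $w$ shows that $Z_{k+l}\asymp Z_kZ_l$. By Fekete's lemma, applied in both directions, $\psi$ exists and, for all $k,l\ge0$ and uniformly for $\beta$ in bounded subsets of $[0,\infty)$,
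\begin{align}\label{eq:Z}
Z_k(\beta)\asymp e^{k\psi(\beta)},\qquad
\sum_{|w'|=l}P(ww')^\beta\asymp P(w)^\beta e^{l\psi(\beta)}.
\end{align}
Positive probabilities lie in $[c^{k},1]$, so the convex function $\psi$ is Lipschitz on $[0,\infty)$. This gives $\uhi<\infty$ and $s(\uhi)=\psi(0)$. Once $\psi$ is known to be differentiable, convexity also gives $-\psi'(1)=-\lim_kZ_k'(1)/k=H$.

A \emph{model} is a family $(B_a)_{a\in\A}$ of real square matrices, together with an integer $r\ge1$, such that $\nu(w):=\|B_w\|^{1/r}\asymp P(w)$. Put $\kappa(w):=\|\wedge^2B_w\|/\|B_w\|^2\le1$, taken to be zero if $B_w=0$ or the dimension is one. The model is \emph{proximal} if $\inf\{\kappa(w):P(w)>0\}=0$. The next lemma combines the standard use of exterior powers \cite{BQ} with a triangular reduction like that of \cite{FK}.

\begin{lemma}\label{lem:model}
There is a proximal model whose matrices have no common invariant subspace other than zero and the whole space.
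\end{lemma}

\begin{IEEEproof}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $M_w$, with $\varsigma_{d+1}=0$. Let $r$ be the largest index for which $\varsigma_r/\varsigma_1$ is bounded away from zero over words of positive probability. For $B_a=\wedge^rM_a$ we have $\|B_w\|=\varsigma_1\cdots\varsigma_r\asymp P(w)^r$ and $\kappa(w)=\varsigma_{r+1}/\varsigma_r$. This is a proximal model.

Take a proximal model of least dimension and suppose it has a non-trivial invariant subspace. In a suitable orthonormal basis its matrices are block upper triangular, with diagonal blocks $B'_a$ and $B''_a$. Suppose neither family of blocks is a model with the same $r$. Then for each $\eta>0$ there are words $w,w'$ of positive probability with $\|B'_w\|\le\eta\|B_w\|$ and $\|B''_{w'}\|\le\eta\|B_{w'}\|$. Every term in the block expansion of $B_wB_bB_{w'}$ contains $B'_w$ or $B''_{w'}$. Hence $\|B_{wbw'}\|\le C\eta\|B_w\|\|B_{w'}\|$ for all $|b|<d$, which contradicts \eqref{eq:glue} for small $\eta$. So one family of blocks is a model. It is proximal, as passing to a diagonal block does not increase $\|\wedge^2\cdot\|$. This contradicts minimality.
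\end{IEEEproof}

\begin{lemma}\label{lem:contract}
Take any proximal model, $\gamma\in(0,1]$ and $\beta>2\gamma r$. Then $Y_k(\beta):=\sum_{|w|=k}\nu(w)^\beta\kappa(w)^\gamma$ satisfies $\lim_kY_k(\beta)^{1/k}<e^{\psi(\beta)}$.
\end{lemma}

\begin{IEEEproof}
The summand $F(w)=\|B_w\|^{\beta/r-2\gamma}\|\wedge^2B_w\|^\gamma$ is submultiplicative. So is $Y_k$, and it suffices to show that $Y_k=o(e^{k\psi(\beta)})$.

Fix $w_0$ with $P(w_0)>0$. Call a word $ww_0$ \emph{good} if $\nu(ww_0)\ge c_0\nu(w)\nu(w_0)>0$. By \eqref{eq:glue} we can choose $c_0$, independent of $w_0$, so that every word $w$ of positive probability has a good extension $wbw_0$ with $|b|<d$ and $\nu(wbw_0)\ge c\nu(w)\nu(w_0)$.

Give $\A^k$ the probability law proportional to $\nu^\beta$. By \eqref{eq:Z}, given any prefix $w$ of length at most $k-d-|w_0|$, the probability that its extension $bw_0$ comes next is at least some $c(w_0)>0$. The probability of having no good prefix is therefore at most $(1-c(w_0))^{\lfloor k/(d+|w_0|)\rfloor}$. As $F\le\nu^\beta$, these words contribute $o(e^{k\psi(\beta)})$ to $Y_k$.

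Group the other words by their shortest good prefix $ww_0$. With $l=k-|ww_0|$, submultiplicativity and \eqref{eq:Z} give
\begin{align*}
\sum_{|w'|=l}F(ww_0w')\le C\kappa(w_0)^\gamma\nu(w)^\beta\nu(w_0)^\beta e^{l\psi(\beta)}
\le C\kappa(w_0)^\gamma\sum_{|w'|=l}\nu(ww_0w')^\beta,
\end{align*}
with $C$ independent of $w_0$. The groups are disjoint, so $\limsup_ke^{-k\psi(\beta)}Y_k\le C\kappa(w_0)^\gamma$. By proximality this can be made arbitrarily small.
\end{IEEEproof}

Represent a point of real projective space by a unit vector $\xi$, and use the metric $|\xi\wedge\xi'|$. Put $\nu_\xi(w):=|\xi B_w|^{1/r}$. When this is non-zero, let $\xi\cdot w$ be the direction of $\xi B_w$. Sums and identities involving $\xi\cdot w$ are restricted to such $w$. Call a set $S$ \emph{invariant} if it is non-empty, closed, and contains $\xi\cdot a$ whenever it contains $\xi$. By compactness and Zorn's lemma, every invariant set contains a minimal one.

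A proximal model and an invariant set $S$ are \emph{admissible} if $S$ contains exactly one minimal invariant set $S_0$ and, for some $d'$ and $c$,
\begin{align}\label{eq:adm}
\max_{|b|<d'}\nu_\xi(bw)\ge c\,\nu(w)\quad\text{for all }\xi\in S\text{ and all words }w.
\end{align}
Given a compact interval $J\subset(0,\infty)$, fix $\gamma\in(0,1]$ with $2\gamma r<\min J$. On the complex $\gamma$-H\"older functions on $S$, with norm $\|f\|=\|f\|_\infty+[f]_\gamma$, define
\begin{align*}
\Op_zf(\xi):=\sum_{a}\nu_\xi(a)^zf(\xi\cdot a),\qquad\text{so that}\qquad
\Op_z^kf(\xi)=\sum_{|w|=k}\nu_\xi(w)^zf(\xi\cdot w).
\end{align*}
The argument for \eqref{eq:Z}, with \eqref{eq:adm} in place of the second inequality in \eqref{eq:glue}, shows that
\begin{align}\label{eq:L1}
\Op_\beta^k1(\xi)\asymp e^{k\psi(\beta)}
\end{align}
uniformly in $\xi\in S$ and locally uniformly in $\beta>0$.

\begin{lemma}\label{lem:spec}
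For an admissible pair, $\psi$ extends holomorphically to a complex neighbourhood of $J$ on which $\|\Op_z^k\|\le C|e^{k\psi(z)}|$. Near each point of $J$ there is a holomorphic family $h_z$ with $\Op_zh_z=e^{\psi(z)}h_z$, strictly positive for real $z$. For $\beta\in J$ and $t\in\R$, the spectral radius of $\Op_{\beta+it}$ is less than $e^{\psi(\beta)}$ unless there are a function $f$ and a number $\omega$, $|\omega|=1$, with
\begin{align}\label{eq:periph}
\nu_\xi(a)^{it}f(\xi\cdot a)=\omega f(\xi)\ne0\quad\text{for all }\xi\in S_0\text{ and all }a.
\end{align}
\end{lemma}

\begin{IEEEproof}
Step 1 proves quasi-compactness, Step 2 describes the eigenvalues of largest modulus, and Step 3 perturbs them.

\step{1} Let $\beta=\Re z>2\gamma r$, $B=B_w$ and $|\xi B|\ge|\xi'B|$. The function $x\mapsto x^{z/r}$ is $\gamma$-H\"older on $[0,1]$ with constant $|z|/(\gamma r)$, and $|\xi B|-|\xi'B|\le\sqrt2\|B\||\xi\wedge\xi'|$. If $\xi'B\neq0$, the distance from $\xi\cdot w$ to $\xi'\cdot w$ is at most $\|\wedge^2B\||\xi\wedge\xi'|/|\xi'B|^2$. Hence, as in \cite[Lemma 4.10]{Haut},
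\begin{align*}
|\nu_\xi(w)^zf(\xi\cdot w)-\nu_{\xi'}(w)^zf(\xi'\cdot w)|
\le\nu(w)^\beta\big(C|z|\,\|f\|_\infty+\kappa(w)^\gamma[f]_\gamma\big)|\xi\wedge\xi'|^\gamma.
\end{align*}
Summing over $w$ gives, with $C_z$ locally bounded,
\begin{align}\label{eq:DF}
\|\Op_z^kf\|\le Y_k(\beta)\|f\|+C_ze^{k\psi(\beta)}\|f\|_\infty.
\end{align}
The unit ball of the H\"older space is precompact for $\|\cdot\|_\infty$. Under that condition and an inequality of the form \eqref{eq:DF}, Hennion's theorem \cite{Hennion} bounds the essential spectral radius by $\lim_kY_k(\beta)^{1/k}$. This is less than $e^{\psi(\beta)}$ by Lemma \ref{lem:contract}. Also, $e^{-k\psi(\beta)}\Op_z^k$ is bounded in $k$ by \eqref{eq:DF}. So the spectral radius is at most $e^{\psi(\beta)}$, and the spectrum of that modulus consists of finitely many isolated semisimple eigenvalues of finite multiplicity. Finally, $\Op_z$ is locally bounded in $z$ and each $\Op_zf(\xi)$ is holomorphic, so Cauchy's estimates show that $z\mapsto\Op_z$ is holomorphic in norm.

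\step{2} By Step 1 the Ces\`aro means of $e^{-k\psi(\beta)}\Op_\beta^k1$ converge to a function $h$ with $\Op_\beta h=e^{\psi(\beta)}h$, and $h\ge c$ by \eqref{eq:L1}. The numbers
\begin{align}\label{eq:kernel}
p(\xi,a):=\frac{\nu_\xi(a)^\beta h(\xi\cdot a)}{e^{\psi(\beta)}h(\xi)}
\end{align}
are positive and sum to one over $a$. Suppose $\Op_{\beta+it}(hf)=\omega e^{\psi(\beta)}hf$ with $|\omega|=1$ and $f\ne0$. Then $\sum_ap(\xi,a)\nu_\xi(a)^{it}f(\xi\cdot a)=\omega f(\xi)$. Where $|f|$ is maximal, each term being averaged must equal $\omega f(\xi)$. The set of such points is therefore invariant, and so contains $S_0$. This proves \eqref{eq:periph}. It also shows that such an eigenfunction cannot vanish at a point of $S_0$, so each of these eigenvalues is simple.

\step{3} Take $t=0$. By analytic perturbation theory \cite[Ch.~VII]{Kato}, for $z$ near $\beta$ each eigenvalue $\omega e^{\psi(\beta)}$ continues to a simple holomorphic eigenvalue $\lambda_\omega(z)$ with a holomorphic spectral projection. The rest of the spectrum stays in a fixed smaller disc.

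Let $f$ be as in \eqref{eq:periph} for this $\omega$. On $S_0$ we have $\Op_z(ff')=\omega f\Op_zf'$ for every function $f'$. Restricting the eigenfunction for $\lambda_\omega(z)$ to $S_0$ and dividing by $f$ shows that $\lambda_\omega(z)/\omega$ is an eigenvalue of $\Op_z$ acting on $S_0$. The set $S_0$ is itself admissible, so that operator has only one eigenvalue near $e^{\psi(\beta)}$. Thus $\lambda_\omega(z)=\omega\lambda_1(z)$, and $\|\Op_z^k\|\le C|\lambda_1(z)|^k$ near $\beta$.

For real $z$ the operator commutes with complex conjugation, so $\lambda_1(z)$ is real and is the spectral radius. By \eqref{eq:L1} and \eqref{eq:DF} it equals $e^{\psi(z)}$. Take $\log\lambda_1$ as the extension of $\psi$ and the spectral projection of $h$ as $h_z$, and cover $J$ by finitely many discs.
\end{IEEEproof}

\subsection{Counting words}

\begin{IEEEproof}[Proof of Lemma \ref{lem:count}]
Take the model of Lemma \ref{lem:model}, of dimension $d'$, and a minimal invariant set $S$. For each unit vector $\xi$, the vectors $\xi B_b$ with $|b|<d'$ span the whole space. By compactness, $\max_{|b|<d'}|\xi B_bB|\ge c\|B\|$ for all matrices $B$, so the pair is admissible. The span of $S$ is an invariant subspace, so $S$ contains a basis $\xi_1,\dots,\xi_{d'}$, and
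\begin{align}\label{eq:basis}
P(w)\asymp\max_j\nu_{\xi_j}(w).
\end{align}
Lemma \ref{lem:spec} gives analyticity. Step 1 below proves that $\psi''>0$, Step 2 is a Berry--Esseen bound, and Step 3 deduces \eqref{eq:count}.

\step{1} For real $z$ near $\beta$, put $\chi_z=\log h_z$ and
\begin{align*}
\ell_z(\xi,a)=z\log\nu_\xi(a)+\chi_z(\xi\cdot a)-\chi_z(\xi)-\psi(z),
\end{align*}
so that $\sum_ae^{\ell_z(\xi,a)}=1$. Differentiate twice at $z=\beta$, writing dots for derivatives. With $p$ as in \eqref{eq:kernel},
\begin{align*}
\sum_ap(\xi,a)\big(\dot\ell(\xi,a)^2+\ddot\chi(\xi\cdot a)-\ddot\chi(\xi)\big)=\psi''(\beta).
\end{align*}
Suppose $\psi''(\beta)=0$. At a minimum point $\xi$ of the continuous function $\ddot\chi$, every term is non-negative. So $\dot\ell(\xi,a)=0$ and $\xi\cdot a$ is again a minimum point. As $S$ is minimal, $\dot\ell$ vanishes everywhere. Summing along a word gives $\log\nu_\xi(w)=|w|\psi'(\beta)+O(1)$ whenever $\nu_\xi(w)\ne0$. By \eqref{eq:basis} the source is flat, contrary to assumption.

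\step{2} Fix $\xi\in S$, and let $\beta\in J$ and $u=-\psi'(\beta)$. Give $\A^k$ the law $Q(w)=\nu_\xi(w)^\beta/\Op_\beta^k1(\xi)$ and put $X=-\log\nu_\xi(w)$. Then $E_Q(e^{itX})=\Op^k_{\beta-it}1(\xi)/\Op^k_\beta1(\xi)$. The functions $e^{-k\psi(z)}\Op_z^k1(\xi)$ are holomorphic and uniformly bounded near $J$ by Lemma \ref{lem:spec}, and bounded below on $J$ by \eqref{eq:L1}. Thus, for some $t_0>0$ and uniformly in $k$, $\beta\in J$ and $|t|\le t_0$,
\begin{align}\label{eq:cf}
E_Q(e^{it(X-ku)})=\exp\big(-k\psi''(\beta)t^2/2+O(k|t|^3)\big)\big(1+O(|t|)\big).
\end{align}
If $t_0$ is small, this differs from $e^{-k\psi''(\beta)t^2/2}$ by at most $C(|t|+k|t|^3)e^{-ckt^2}$. By Esseen's smoothing inequality \cite[XVI.3]{Feller}, the distribution function of $X$ differs from that of the normal law with mean $ku$ and variance $k\psi''(\beta)$ by at most
\begin{align*}
C\int_{-t_0}^{t_0}(1+kt^2)e^{-ckt^2}dt+\frac{C}{t_0\sqrt k}\le\frac{C'}{\sqrt k}.
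\end{align*}
So every unit interval has $Q$-probability $O(k^{-1/2})$. Moreover, for a sufficiently large constant $L_0$, we have $Q(x-L_0<X\le x)\gtrsim k^{-1/2}$ whenever $|x-ku|\le2\sqrt k$.

\step{3} The number of words with $X\le x$ is $\Op_\beta^k1(\xi)\,E_Q(e^{\beta X};X\le x)$. Summing over the unit intervals below $x$ bounds it by $Ck^{-1/2}e^{k\psi(\beta)+\beta x}$. The interval $(x-L_0,x]$ gives a matching lower bound when $|x-ku|\le2\sqrt k$. By \eqref{eq:basis}, $N_k(x)$ is at least this count for $\xi_1$ at $x-C$, and at most the sum of the counts for $\xi_1,\dots,\xi_{d'}$ at $x+C$.
\end{IEEEproof}

\begin{lemma}\label{lem:llt}
For a non-lattice source, $(\imath(W_k)-kH)/\sqrt{k\psi''(1)}$ is asymptotically standard normal. Uniformly for $\beta$ in a compact subset of $(0,\infty)$ and $y\in\R$, with $u=-\psi'(\beta)$,
\begin{align}\label{eq:llt}
N_k(ku+y)=\frac{Z_k(\beta)e^{\beta(ku+y)}}{\beta\sqrt{2\pi k\psi''(\beta)}}
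\Big(e^{-y^2/(2k\psi''(\beta))}+o(1)\Big).
\end{align}
\end{lemma}

\begin{IEEEproof}
If $w$ is dominant, $\lambda(w)^{-n}M_w^n$ converges to a non-negative matrix of rank one, whose rows are multiples of a non-negative unit eigenvector $\xi_w$. So $(M_a)$ is itself a proximal model, with $r=1$. Let $S$ be the set of non-negative directions. The proof of \eqref{eq:glue} gives \eqref{eq:adm}. For each $\xi\in S$, irreducibility provides a word $b$ such that the rank one limit does not annihilate $\xi M_b$, and then $\xi\cdot bw^n\to\xi_w$. Every invariant subset of $S$ therefore contains $\xi_w$. Hence there is only one minimal set $S_0$, and the pair is admissible.

Iterating \eqref{eq:periph} along $w$ from $\xi_w$ would give $\lambda(w)^{it}=\omega^{|w|}$ for every dominant $w$. For $t\ne0$ the non-lattice condition excludes this. So $\Op_{\beta+it}$ has spectral radius less than $e^{\psi(\beta)}$. By norm continuity, $e^{-k\psi(\beta)}\|\Op_{\beta+it}^k\|$ decays exponentially, uniformly on compact sets of $(\beta,t)$ with $t\neq0$.

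For complex $z$ we have $Z_k(z)=|\bpi|^z\Op_z^kf_z(\bpi/|\bpi|)$, where $f_z(\xi)=(\xi\mathbf1)^z$ is Lipschitz on the non-negative unit vectors. Take $Q(w)=P(w)^\beta/Z_k(\beta)$ and $X=\imath(w)$. As before, \eqref{eq:cf} holds, and at $\beta=1$ it gives the central limit theorem. In addition, $E_Q(e^{itX})$ is now exponentially small on $t_0\le|t|\le t_1$, for each $t_1$.

We finish with the usual argument for a local limit theorem \cite{Stone}. If $f$ is continuous and integrable with compactly supported Fourier transform, then Fourier inversion and these two estimates give
\begin{align*}
\sqrt{2\pi k\psi''(\beta)}\,E_Q(f(X-ku-y))=e^{-y^2/(2k\psi''(\beta))}\int f+o(1),
\end{align*}
uniformly in $y$ and $\beta$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close \cite{Vaaler}, so the relation holds for indicators. Approximation by step functions, with the $O(k^{-1/2})$ bound for unit intervals controlling the tail, extends it to $f(x)=e^{\beta x}1_{\{x\le0\}}$. That is \eqref{eq:llt}.
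\end{IEEEproof}

\subsection{From counts to Guesswork}

From here on the source is not flat.

\begin{lemma}\label{lem:window}
Fix $\alpha>-1$ and a compact interval $K\subset(\ulo,\uhi)$. There is a constant $L$ with the following property. Let $-\infty\le u_-<u_+\le\infty$ satisfy $k(u_+-u_-)\ge2L$, and suppose that the point $u^*$ of $[u_-,u_+]$ nearest to $u_\alpha$ lies in $K$. Let $q_1\ge q_2\ge\cdots$ be the probabilities of the words with $ku_-\le\imath(w)\le ku_+$. Then, uniformly,
\begin{align*}
\sum_jj^\alpha q_j\asymp k^{-(1+\alpha)/2}e^{k\phi_\alpha(u^*)}\,\ell,\qquad
\ell:=\min\big(k(u_+-u_-),\sqrt k,|u^*-u_\alpha|^{-1}\big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $n(x)$ count those words in the window with $\imath(w)\le x$. As $e^{-\imath(w)}=\int_{\imath(w)}^\infty e^{-x}dx$,
\begin{align}\label{eq:int}
\sum_jj^\alpha q_j=\int e^{-x}\sum_{j\le n(x)}j^\alpha\,dx\asymp\int e^{-x}n(x)^{1+\alpha}dx.
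\end{align}
Let $u\in K$ and $\beta=s'(u)$. Applying \eqref{eq:count} at $\beta\pm k^{-1/2}$ and expanding $\psi$ to second order gives
\begin{align}\label{eq:upper}
N_k(ku+y)\lesssim k^{-1/2}e^{ks(u)+\beta y-|y|/\sqrt k}\quad\text{for all }y\in\R.
\end{align}
By Lemma \ref{lem:count} the two sides are of the same order for $|y|\le\sqrt k$. So we can choose $L\ge1$ with $N_k(x-L)\le N_k(x)/2$ for $x=ku+y$ in that range. Consequently,
\begin{align}\label{eq:n}
n(x)\asymp k^{-1/2}e^{ks(u)+\beta y}\quad\text{if }x=ku+y\in[ku_-+L,ku_+]\text{ and }|y|\le\sqrt k.
\end{align}

Now take $u=u^*$. Put $V=k^{-(1+\alpha)/2}e^{k\phi_\alpha(u^*)}$ and $\mu=\phi_\alpha'(u^*)=(1+\alpha)\beta-1$. Then $|\mu|\asymp|u^*-u_\alpha|$, and $\mu y\le0$ whenever $ku^*+y\in[ku_-,ku_+]$. On that interval, \eqref{eq:upper} bounds the last integrand in \eqref{eq:int} by $CVe^{-|\mu y|-(1+\alpha)|y|/\sqrt k}$, whose integral there is $O(V\ell)$. To the left of the interval $n$ vanishes. To the right it is constant, and the contribution is $e^{-ku_+}n(ku_+)^{1+\alpha}\lesssim V\lesssim V\ell$.

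For the lower bound, $[ku_-+L,ku_+]$ contains an interval of length $\ell/2$ on which $|y|\le L+\ell/2\le\sqrt k$. There $\mu y=O(1)$, so by \eqref{eq:n} the integrand is of order $V$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:typ}]
Take $u_\pm=H\pm\epsilon$, and let $K$ contain $H$, $u_\alpha$, $H+\epsilon_1$ and, for part (iii), $H-\epsilon_1$. The point $u^*$ lies between $H$ and $u_\alpha$, and so in $K$. Lemma \ref{lem:window} with $\alpha=0$ gives
\begin{align}\label{eq:PT}
P(\T)\asymp\min(1,\epsilon\sqrt k).
\end{align}
Since $E(G(\W_k)^\alpha)=\sum_jj^\alpha q_j/P(\T)$, a second application proves (i).

For (ii), note that $E(G(\U_k)^\alpha)\asymp|\T|^\alpha$. If $\epsilon\le\epsilon_1$, then \eqref{eq:n} with $u=H+\epsilon$ and $y=0$ gives $|\T|\asymp k^{-1/2}e^{ks(H+\epsilon)}$. Suppose instead that $H+\epsilon>\uhi$. For $0<t\le k$, convexity of $\psi$ and \eqref{eq:Z} give
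\begin{align*}
ce^{k\psi(0)-t\uhi}\le Z_k(t/k)\le N_k(k(H+\epsilon))+Ce^{k\psi(0)-t(H+\epsilon)}.
\end{align*}
Taking $t$ to be a large constant shows that $N_k(k(H+\epsilon))\asymp e^{k\psi(0)}$. At most $e^{kH}$ of these words are outside $\T$, and $H<\psi(0)$. Hence $|\T|\asymp e^{k\psi(0)}$.

For (iii), let $x_j=-\log q_j$. By \eqref{eq:PT} it suffices to show that $x_j=ku(j)+O(1)$. If $x_j>ku_-+L+1$, then $n(x_j-1)<j\le n(x_j)$ and \eqref{eq:n} give $ks(x_j/k)=\log(j\sqrt k)+O(1)$. The minimizer $u(j)$ then satisfies the same relation, and $s'\ge c$ on $K$ gives the claim. Otherwise $j\le N_k(ku_-+L+1)\lesssim k^{-1/2}e^{ks(u_-)}$, so both $x_j$ and $ku(j)$ equal $ku_-+O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:exp}]
The statements for $\U_k$ follow from the growth rate of $|\T|$. This was found above for $H+\epsilon\ne\uhi$, and follows at $H+\epsilon=\uhi$ from monotonicity in $\epsilon$.

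Theorem \ref{thm:typ}(i) gives $\Lambda_{\W}(\alpha)=\phi_\alpha(u^*)$. Its derivative is $s(u^*)$, which is continuous in $\alpha$. To identify it with R\'enyi entropy, let $q_1\ge q_2\ge\cdots$ now be the law of $\W_k$, and put $q^*=\max_jj^{1+\alpha}q_j$. Both $\sum_jj^\alpha q_j$ and $(\sum_jq_j^{1/(1+\alpha)})^{1+\alpha}$ are at least $cq^*$ by monotonicity. Both are at most $(1+k\log m)^{\max(1,1+\alpha)}q^*$, because $q_j\le q^*j^{-1-\alpha}$. They have the same growth rate, which verifies Assumption 1.

As in \cite{CDCM}, Assumption 2 follows on letting $\alpha\downarrow-1$. Indeed, $q_1\le E(G(\W_k)^\alpha)\le C_\alpha m^{k(1+\alpha)}q_1$, while $0\le s\le\log m$ by Lemma \ref{lem:count} and $u^*\to\max(H-\epsilon,\ulo)$. Finally, if $\alpha>0$ then $u^*>H$, so $\phi_\alpha(u^*)<\alpha s(u^*)\le\Lambda_{\U}(\alpha)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
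Let $p_1\ge p_2\ge\cdots$ be the probabilities of all words of length $k$. Let $n_\delta$ be the least $n$ with $p_1+\dots+p_n\ge1-\delta$, and write $p_{n_\delta}=e^{-kv}$. With $\imath=\imath(W_k)$,
\begin{align}\label{eq:v}
P(\imath>kv)\le\delta<P(\imath\ge kv).
\end{align}
Fix $u^\dagger\in(u_\alpha,\uhi)$ with $I(u^\dagger)>\theta$. Step 1 locates $v$, Step 2 shows that $\rho^*_\alpha\asymp\Gamma_k(v)$, and Step 3 derives \eqref{eq:law}.

\step{1} Put $\tau(u)=e^{-kI(u)}/(1+\sqrt k|u-H|)$. It decreases for $u\ge H$ from $\tau(H)=1$, so \eqref{eq:eps} has a unique solution. That solution has $I(H+\epsilon)\le\theta$ and, as $\delta\le1/2$, also $\epsilon\gtrsim k^{-1/2}$. By Lemma \ref{lem:window} with $\alpha=0$, on compact subsets of $(\ulo,\uhi)$ we have
\begin{align*}
P(\imath\ge ku)\asymp\tau(u)\ \text{ for }u\ge H,\qquad
P(\imath\le ku)\asymp\tau(u)\ \text{ for }u\le H.
\end{align*}
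With \eqref{eq:v}, these give $H-Ck^{-1/2}\le v<u^\dagger$.

If $v\ge H$, then $\tau(v+1/k)\lesssim\delta\lesssim\tau(v)$, so $\tau(v)\asymp\tau(H+\epsilon)$. Both factors of $\tau$ decrease, and $I'(u)\asymp u-H$ on $[H,u^\dagger]$. Hence
\begin{align}\label{eq:close}
k|I(v)-I(H+\epsilon)|\lesssim1,\qquad|v-H-\epsilon|\lesssim\frac1{k\epsilon}\lesssim\frac1{\sqrt k}.
\end{align}
If $v<H$, then $\delta\ge P(\imath\ge kH)\gtrsim1$. So $\epsilon\asymp k^{-1/2}$, and \eqref{eq:close} holds again. Now $\Delta=I$ to the left of $u_\alpha$, while $\Delta'=\alpha s'\asymp I'$ on $(u_\alpha,u^\dagger]$. Therefore \eqref{eq:close} gives $\Gamma_k(v)\asymp\Gamma_k(H+\epsilon)$.

\step{2} Put $\Sigma(u)=\sum_{j\le N_k(ku)}j^\alpha p_j$. Lemmas \ref{lem:count} and \ref{lem:window} give
\begin{align}\label{eq:Sigma}
\frac{N_k(ku)^\alpha}{\Sigma(u)}\asymp\Gamma_k(u)\ \text{ for }v\le u\le u^\dagger,\qquad
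\Sigma(\infty)\asymp\Sigma(u^\dagger).
\end{align}
The set $\{\imath\le kv\}$ has probability at least $1-\delta$, so $\rho^*_\alpha\lesssim\Gamma_k(v)$.

Conversely, let $P(A)\ge1-\delta$ and $|A|=n$, and write $p_n=e^{-ku}$, with $u=\infty$ allowed. Then $n\ge n_\delta$, so $u\ge v$. The $j$th largest probability in $A$ is at most $p_j$, and $E(G(U_k^A)^\alpha)\ge n^\alpha/(1+\alpha)$. Thus
\begin{align}\label{eq:anyA}
\rho_\alpha(A)\ge\frac{(1-\delta)\,n^\alpha}{(1+\alpha)\Sigma(u)},\qquad
n\ge N_k(x)\ \text{ for every }x<ku.
\end{align}
Taking $x=k\min(u,u^\dagger)-1$ and using \eqref{eq:Sigma} and Lemma \ref{lem:count}, we obtain
\begin{align}\label{eq:anyA2}
\rho_\alpha(A)\gtrsim\Gamma_k(\min(u,u^\dagger)).
\end{align}
It remains to check that $\Gamma_k(u)\gtrsim\Gamma_k(v)$ on $[v,u^\dagger]$. On $[H-Ck^{-1/2},(H+u_\alpha)/2]$ we have $\Gamma_k\asymp\sqrt ke^{kI}$, where $kI$ is bounded to the left of $H$ and increasing to its right. On $[(H+u_\alpha)/2,u^\dagger]$ the derivative of $\log\Gamma_k$ is at least $ck-\sqrt k>0$. This proves the lower bound.

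\step{3} If $\theta<I(u_\alpha)$, then $H+\epsilon$ stays a fixed distance below $u_\alpha$, and
\begin{align*}
\Gamma_k(H+\epsilon)\asymp\sqrt k\,e^{kI(H+\epsilon)}=\frac{\sqrt k}{\delta(1+\epsilon\sqrt k)}.
\end{align*}
As $\epsilon\sqrt k\gtrsim1$, we have $\log(1/\delta)=kI(H+\epsilon)+\log(1+\epsilon\sqrt k)\asymp k\epsilon^2$. This gives \eqref{eq:law}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:const}]
Step 1 proves (i), Step 2 shows that a set of most likely words is asymptotically optimal, and Step 3 evaluates its error.

\step{1} Let $u$ depend on $k$ and stay in a compact subset of $(\ulo,u_\alpha)$. Put $\beta=s'(u)$ and $\mu=(1+\alpha)\beta-1\ge c$. Consider the window $A=\{ku_-\le\imath\le ku\}$, where $k(u-u_-)\to\infty$ and $u_-=-\infty$ is allowed. By \eqref{eq:llt}, $N_k(ku+y)/N_k(ku)\sim e^{\beta y}$ for each fixed $y$, and this ratio is at most $Ce^{\beta y}$ for all $y$. So $|A|\sim N_k(ku)\to\infty$. Dominated convergence in the identity in \eqref{eq:int}, split at $x=ku$, gives
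\begin{align*}
\sum_jj^\alpha q_j\sim\frac{N_k(ku)^{1+\alpha}e^{-ku}}{1+\alpha}\Big(\frac1\mu+1\Big).
\end{align*}
As $E(G(U_k^A)^\alpha)\sim|A|^\alpha/(1+\alpha)$, it follows that
\begin{align}\label{eq:Psi}
\rho_\alpha(A)\sim P(A)\Psi_k(u),\qquad
\Psi_k(u):=\frac{s'(u)-1/(1+\alpha)}{s'(u)\,N_k(ku)e^{-ku}}.
\end{align}
Taking $A=\T$ and using \eqref{eq:llt} at $y=0$ proves (i).

\step{2} Let $\delta$ be as in (ii) or (iii), let $v$ be as in \eqref{eq:v}, and now put $\beta=s'(v)$. In case (ii), fix any $\theta\in(0,I(u_\alpha))$. By the central limit theorem, $P(\imath\le kv)\sim1-\delta$ and $v\ge H-o(k^{-1/2})$. So \eqref{eq:Psi} gives $\rho^*_\alpha\le(1+o(1))(1-\delta)\Psi_k(v)$.

Take an optimal set, with $n$ and $u\ge v$ as in \eqref{eq:anyA}. By \eqref{eq:anyA2} and \eqref{eq:close},
\begin{align*}
\Gamma_k(\min(u,u^\dagger))\lesssim\Gamma_k(v)\lesssim\sqrt ke^{k\theta}.
\end{align*}
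Since $\Delta(u_\alpha)=I(u_\alpha)>\theta$, the point $u$ stays a fixed distance below $u_\alpha$. The first inequality then reads $kI(u)\le kI(v)+O(1)$, so $y:=k(u-v)$ is $O(\sqrt k)$. Also $y\ge0$ and $1-\beta\ge-o(k^{-1/2})$. By \eqref{eq:llt},
\begin{align*}
\frac{N_k(ku)e^{-ku}}{N_k(kv)e^{-kv}}\le(1+o(1))e^{-(1-\beta)y}\le1+o(1),
\end{align*}
and hence $\Psi_k(u)\ge(1-o(1))\Psi_k(v)$. Next, \eqref{eq:anyA} and \eqref{eq:llt} give $n\ge(1-o(1))N_k(ku)$, and Step 1 gives $N_k(ku)^\alpha/((1+\alpha)\Sigma(u))\sim\Psi_k(u)$. Substituting in \eqref{eq:anyA}, we conclude that
\begin{align*}
\rho^*_\alpha(k,\delta)\sim(1-\delta)\Psi_k(v).
\end{align*}

\step{3} If $\delta$ is fixed, then $k(v-H)/\sqrt{k\psi''(1)}\to-\Phi^{-1}(\delta)$ and $\beta\to1$. Equation \eqref{eq:llt} at $u=H$ gives $N_k(kv)e^{-kv}\sim\Phi'(\Phi^{-1}(\delta))/\sqrt{k\psi''(1)}$, which proves (ii).

If $\delta\to0$, then $\epsilon\sqrt k\to\infty$ and \eqref{eq:close} gives $v-H\sim\epsilon$. Thus $1-\beta\sim1-s'(H+\epsilon)$ and $(1-\beta)\sqrt k\to\infty$. By \eqref{eq:llt},
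\begin{align*}
P(\imath>kv)=\int_{kv}^\infty e^{-x}\big(N_k(x)-N_k(kv)\big)dx
=N_k(kv)e^{-kv}\Big(\frac{1+o(1)}{1-\beta}-1\Big),
\end{align*}
and $P(\imath=kv)=o(N_k(kv)e^{-kv})$. By \eqref{eq:v}, $\beta N_k(kv)e^{-kv}\sim(1-\beta)\delta$. Substituting in $\Psi_k(v)$ proves (iii).
\end{IEEEproof}

\end{document}
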